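\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{Short Proofs for the Integer Programming Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ho\c{s}ten and Sturmfels expressed the integer programming gap in terms of
the irreducible components of a monomial ideal. We prove their formula,
together with the finiteness of the gap, in a few lines from the
definitions. We also give a short proof that the gap is computable in
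polynomial time in fixed dimension. It uses neither generating functions
nor Kannan's partition theorem.
\end{abstract}

\section{Introduction}

A matrix $A\in\zz^{d\times n}$ and a cost vector $c\in\qq^n$ determine a
family of integer programs, one for each $b\in\zz^d$:
\begin{equation}\label{ip}
\text{Minimize}\quad c\cdot v\quad\text{subject to}\quad
Av=b,\ \ v\in\nn^n.
\end{equation}
Allowing real solutions gives the linear programs
\begin{equation}\label{lp}
\text{Minimize}\quad c\cdot v\quad\text{subject to}\quad
Av=b,\ \ v\in\rr^n_{\ge0}.
\end{equation}
The \emph{integer programming gap} $\gap(A,c)$ is the largest amount by
which the value of (\ref{ip}) exceeds that of (\ref{lp}), over all $b$ for
which (\ref{ip}) has an optimal solution. We assume that some such $b$
exists.

Call $z\in\nn^n$ \emph{optimal} if it is an optimal solution of (\ref{ip})
for $b=Az$. The monomials $x^z$ with $z$ not optimal generate an ideal
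$M(A,c)$ in $\rr[x_1,\ldots,x_n]$. Like any proper monomial ideal, it is a
finite irredundant intersection of ideals
\[
I(u,\tau)\;=\;\langle\, x_i^{u_i+1} : i\in\tau\,\rangle ,
\]
its \emph{irreducible components}. Here $\tau\subseteq\{1,\ldots,n\}$ may be
empty, and $u\in\nn^n$ is supported on $\tau$. Write $v_\tau$ for
$(v_i)_{i\in\tau}$. The \emph{gap value} of $I(u,\tau)$ is the value of the
linear program
\[
\text{Maximize}\quad c\cdot(u-v)\quad\text{subject to}\quad
Av=Au,\ \ v\in\rr^n,\ \ v_\tau\ge0 .
\]
Our purpose is to give a simpler proof of the main theorem of \cite{HS}.

\begin{thm}[Ho\c{s}ten--Sturmfels]\label{main}
The largest of the gap values of the irreducible components of $M(A,c)$ is
$\gap(A,c)$.
\end{thm}

The proof in \cite{HS} quotes the decomposition of the optimal vectors into
standard pairs (see \cite{HT}). It finds the worst gap on each standard pair
by proving two inequalities, and then passes from standard pairs to
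irreducible components by a monotonicity argument. Finiteness of the gap is
taken from the proximity theorem \cite[Theorem 17.2]{Sch}. The result is
restated in \cite[\S4]{Stu}, and we know of no other proof.

None of these steps is needed. We use as the variable the difference $w$
between an optimal integer solution and a feasible real solution. The set of
all such $w$ is a union of polyhedra, one for each irreducible component,
and the theorem follows by maximizing $c\cdot w$ over this union.

Section 2 carries this out for lattice programs, the generality in which the
theorem is proved in \cite{HS}. In Section 3 the same change of variable
leads to a short proof of the second theorem of that paper.

\begin{thm}[Ho\c{s}ten--Sturmfels]\label{poly}
When $d$ and $n$ are fixed, there is an algorithm that finds $\gap(A,c)$ in
time polynomial in the bit size of $A$ and $c$.
\end{thm}

The original proof rests on the projection theorem for short rational
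generating functions \cite{BW}. Eisenbrand and Shmonin \cite{ES} gave a
second proof, which also covers inequality systems with any number of rows.
It rests on a version of Kannan's partition theorem \cite{Kan}: the
right-hand sides are divided into regions, and on each region one constructs
formulas for a bounded number of candidate integer solutions. We keep
Kannan's recursion along flat directions, but use it only to certify that
integer points are \emph{absent}. Several certificates may apply to one
right-hand side, so there is no partition to maintain, and there are no
candidate solutions to construct. Apart from linear algebra and linear
programming, we quote only three classical facts about a single system of
inequalities.

Here is how Theorem \ref{main} looks in the variable $w$ for the coin
problem of \cite{HS}. The data are
\[
A=\begin{bmatrix}1&1&1&1\\1&5&10&25\end{bmatrix},\qquad c=(0,1,0,1),
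\]
and $M(A,c)=\langle x_1^5,x_2^3\rangle\cap\langle x_2^3,x_4^3\rangle\cap
\langle x_2^6,x_3^4,x_4\rangle$. The differences $w$ fill out three
polyhedra in the plane $\ker A$:
\[
\{w_1\le4,\ w_2\le2\},\quad\{w_2\le2,\ w_4\le2\},\quad
\{w_2\le5,\ w_3\le3,\ w_4\le0\}.
\]
On that plane $c\cdot w=w_2+w_4=(9w_1+20w_2)/15$. The three maxima are
$76/15$, $4$ and $5$, so the gap is $76/15$.

\section{The gap formula for lattice programs}

Let $\LL\subseteq\zz^n$ be any lattice, $\LL_\rr$ its real span, and
$c\in\qq^n$. The \emph{lattice program} of $z\in\nn^n$ and its relaxation
are
\[
\min\{c\cdot v: v\in z+\LL,\ v\ge0\}\qquad\text{and}\qquad
\min\{c\cdot v: v\in z+\LL_\rr,\ v\ge0\}.
\]
We assume that $c$ is nonnegative on $\LL\cap\nn^n$, since otherwise every
lattice program is unbounded. Both minima then exist for all $z$, because
$\LL\cap\nn^n$ generates the cone $\LL_\rr\cap\rr^n_{\ge0}$ and $c$ is
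rational. Let $\gap(\LL,c)$ be the supremum of their differences.

A vector $z\in\nn^n$ is \emph{optimal} if it solves its own lattice program,
that is, if
\begin{equation}\label{opt}
\text{there is no $y\in\LL$ with $y\le z$ and $c\cdot y>0$.}
\end{equation}
The non-optimal vectors give a monomial ideal $M(\LL,c)$ as before. The gap
value of a component $I(u,\tau)$ is the value of
\begin{equation}\label{gv}
\text{Maximize}\quad c\cdot(u-v)\quad\text{subject to}\quad
v\in u+\LL_\rr,\ \ v_\tau\ge0 .
\end{equation}
Theorem \ref{main} is the case $\LL=\ker A\cap\zz^n$ of the following
statement.

\begin{thm}\label{lattice}
The gap values of the irreducible components of $M(\LL,c)$ are finite, and
the largest of them is $\gap(\LL,c)$. The gap is attained for some $z$.
\end{thm}

\begin{proof}
Replacing $z$ by an optimal solution of its lattice program changes neither
program. The feasible points of the relaxation are the vectors $z-w$ with
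$w\in\LL_\rr$ and $w\le z$. Hence
\begin{equation}\label{W}
\gap(\LL,c)=\sup_{w\in W}c\cdot w,\qquad
W=\{w\in\LL_\rr: w\le z\text{ for some optimal }z\}.
\end{equation}
By (\ref{opt}), a vector above a non-optimal vector is non-optimal. So $z$
is optimal if and only if $x^z\notin M(\LL,c)$, that is, if and only if
$z_\tau\le u_\tau$ for some component $I(u,\tau)$. This condition puts no
upper bound on the coordinates outside $\tau$. Therefore
\begin{equation}\label{union}
W\;=\;\bigcup_{I(u,\tau)}\{w\in\LL_\rr: w_\tau\le u_\tau\}.
\end{equation}
Maximizing $c\cdot w$ over the polyhedron indexed by $I(u,\tau)$ is the
program (\ref{gv}), with $v=u-w$.

If this rational linear program were unbounded, it would have a recession
direction $y\in\LL$ with $y_\tau\le0$ and $c\cdot y>0$. Then $y\in W$ by
(\ref{union}), so $y$ lies below an optimal vector, contrary to (\ref{opt}).
Thus $c\cdot w$ attains a maximum on each of the finitely many polyhedra in
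(\ref{union}), and the theorem follows.
\end{proof}

\begin{rmk}
Criterion (\ref{opt}) and the fact that the optimal vectors are closed
downward are standard; see \cite{HT} and \cite[Lemma 2.1]{Stu}. The
polyhedra in (\ref{union}) occur in the last step of the proof in \cite{HS},
where they serve to compare two standard pairs. The saving comes from
identifying their union at the outset.
\end{rmk}

\section{The gap as a short list of integer programs}

We now turn to Theorem \ref{poly}. In view of (\ref{opt}) and (\ref{W}), we
must optimize over the right-hand sides for which a system has no integer
solution. For $B\in\zz^{r\times m}$ and $\beta\in\zz^r$ put
\[
Q_\beta=\{y\in\rr^m:By\le\beta\},\qquad
E(B)=\{\beta\in\zz^r: Q_\beta\cap\zz^m=\emptyset\}.
\]
The dimensions $r$ and $m$ are fixed. A \emph{description of $E(B)$ with $k$
witnesses} is a list of rational systems of linear inequalities in
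$(\beta,t)\in\zz^r\times\zz^k$, such that $\beta\in E(B)$ if and only if
$(\beta,t)$ satisfies one of the systems for some $t\in\zz^k$.

\begin{thm}\label{desc}
There is a constant $k(m)$ such that a description of $E(B)$ with $k(m)$
witnesses can be computed from $B$ in polynomial time.
\end{thm}

This statement is implicit in \cite{Kan} and \cite[\S4]{ES}. We shall prove
it directly.

\begin{ex}
Let $m=1$ and consider the system $py\le\beta_1$, $-qy\le\beta_2$ with
$p,q>0$. It has no integer solution exactly when some integer $t$ violates
the second inequality and $t+1$ violates the first. So $E(B)$ is described
by the single system $\beta_1\le p(t+1)-1$, $\beta_2\le-qt-1$, with one
witness. \qed
\end{ex}

These are the three classical facts that we use.
\begin{itemize}
\item[(F)] \emph{Flatness} \cite{Khi}, \cite[\S2]{ES}. For $m\ge1$ there is
an integer $\omega=\omega(m)$ such that every nonempty rational polyhedron
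$Q\subset\rr^m$ without integer points has a nonzero $a\in\zz^m$ with
$\max_{y\in Q}ay-\min_{y\in Q}ay\le\omega$.
\item[(L)] \emph{Lenstra's algorithm} \cite{Len}, \cite[\S18.4]{Sch}. For an
integer program with a fixed number of variables, one can decide feasibility
and find an optimal solution, if there is one, in polynomial time.
\item[(S)] \emph{Small solutions} \cite[\S17.1]{Sch}. If a linear function
is bounded below on the nonempty set of integer solutions of a rational
linear system, then it is minimized at a solution whose entries have at most
$N$ binary digits. Here $N$ is an explicit polynomial in the size of the
system, independent of the function.
\end{itemize}
Fact (F) is often stated for convex bodies, and the version above follows. A
lower-dimensional $Q$ lies in a rational hyperplane. A full-dimensional $Q$
is an increasing union of convex bodies; only finitely many $a$ work for the
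first body, so one $a$ works for all of them.

We write $\Delta(B)$ for the product of the absolute values of the nonzero
minors of $B$. In fixed dimensions it has polynomial size.

A \emph{strip} for $B$ is a triple of row vectors $(\lambda,\mu,a)$ with
$\lambda,\mu\in\qq^r_{\ge0}$, $a\in\zz^m\setminus\{0\}$ and
$\lambda B=a=-\mu B$. For every $\beta$ it gives the bounds
\begin{equation}\label{strip}
-\mu\beta\;\le\; ay\;\le\;\lambda\beta\qquad\text{for all }y\in Q_\beta .
\end{equation}
Its \emph{width} at $\beta$ is $(\lambda+\mu)\beta$. The next lemma is a
variant of \cite[Lemma 3.1]{Kan} and \cite[Lemma 3.2]{ES}. Its proof sorts
integer points by powers of two, a device of Hayes and Larman \cite{HL}.

\begin{lemma}\label{strips}
Let $m\ge1$. From $B$ one can compute in polynomial time a list of strips,
each with $a$ primitive, such that for every $\beta\in E(B)$ with
$Q_\beta\ne\emptyset$ some listed strip has width at most $2\omega$ at
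$\beta$.
\end{lemma}

\begin{proof}
Let $\Delta=\Delta(B)$, and let $T$ be the set of strips with
$\Delta\lambda$ and $\Delta\mu$ integral. In the unknowns
$(\Delta\lambda,\Delta\mu,a)$, the set $T$ is the union of the integer
solution sets of $2m$ linear systems, one for each condition $\pm a_j\ge1$.
Let $N$ be a bound as in (S) for all of these systems.

The \emph{pattern} of a strip in $T$ lists the number of binary digits of
each entry of $\Delta(\lambda+\mu)$, where zero has no digits. Prescribing
the pattern confines each entry to an interval. For each of the $(N+1)^r$
patterns in $\{0,\ldots,N\}^r$, use (L) to select one strip in $T$ with that
pattern, if any exists.

Now let $\beta\in E(B)$ and $y\in Q_\beta$. Since $(\lambda+\mu)B=0$, the
width of any strip is
\begin{equation}\label{slack}
(\lambda+\mu)\beta=(\lambda+\mu)s,\qquad\text{where } s=\beta-By\ge0 .
\end{equation}
Take $a$ from (F), and take basic optimal dual solutions $\lambda$ and $\mu$
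for maximizing $a$ and $-a$ over $Q_\beta$. By Cramer's rule
$(\lambda,\mu,a)\in T$, and by duality its width is at most $\omega$. The
width is linear and nonnegative on $T$. So (S) gives a strip
$(\lambda,\mu,a)\in T$ of width at most $\omega$ with pattern in
$\{0,\ldots,N\}^r$. The selected strip $(\lambda',\mu',a')$ with the same
pattern satisfies $\lambda'+\mu'\le2(\lambda+\mu)$. By (\ref{slack}) its
width is at most $2\omega$.

Finally, divide each selected strip by the greatest common divisor of the
entries of its vector $a$. This does not increase a nonnegative width.
\end{proof}

The witnesses in Theorem \ref{desc} will be the positions of the branching
hyperplanes in Lenstra's algorithm. That flatness gives proofs of
infeasibility of bounded length is known from \cite{CCT}. What we use is
that, once the strips are chosen, the validity of such a proof is a linear
condition on $\beta$ and these positions.

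\begin{proof}[Proof of Theorem \ref{desc}]
Fourier--Motzkin elimination of $y$ takes polynomial time, as $r$ and $m$
are fixed. It gives integer row vectors $\nu$ such that, for
$\beta\in\zz^r$, the polyhedron $Q_\beta$ is empty if and only if
$\nu\beta\le-1$ for one of them. For $m=0$ this describes $E(B)$, with
$k(0)=0$. We proceed by induction on $m$.

For each strip from Lemma \ref{strips}, use the Euclidean algorithm to find
$e\in\zz^m$ with $ae=1$ and a matrix $U\in\zz^{m\times(m-1)}$ whose columns
are a basis of $\{y\in\zz^m:ay=0\}$. For $h\in\zz$, the integer points with
$ay=h$ form the set $he+U\zz^{m-1}$. This set misses $Q_\beta$ exactly when
$\beta-hBe\in E(BU)$.

We claim that $\beta\in E(B)$ if and only if either $Q_\beta=\emptyset$ or,
for some listed strip and some $h\in\zz$,
\begin{equation}\label{rec}
\begin{gathered}
h\le-\mu\beta,\qquad \lambda\beta\le h+2\omega+1,\\
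\beta-(h+j)Be\in E(BU)\quad\text{for }j=0,1,\ldots,2\omega+1 .
\end{gathered}
\end{equation}
Suppose (\ref{rec}) holds. By (\ref{strip}), its first line forces
$ay\in\{h,\ldots,h+2\omega+1\}$ for any integer point $y$ of $Q_\beta$, and
its second line excludes each of these values. Conversely, if
$\beta\in E(B)$ and $Q_\beta\neq\emptyset$, then (\ref{rec}) holds for a
listed strip of width at most $2\omega$ and $h=\lfloor-\mu\beta\rfloor$.

By induction we compute a description of each $E(BU)$ in polynomial time.
For each $j$ in (\ref{rec}), substitute one system from that description,
with its own $k(m-1)$ witnesses. This turns (\ref{rec}) into a linear system
with $k(m)=1+(2\omega+2)\,k(m-1)$ witnesses, counting $h$. Since $2\omega+2$
is a constant, there are polynomially many ways to choose the strip and the
substituted systems. The resulting systems and the inequalities
$\nu\beta\le-1$ form the required list.
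\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
The gap scales with $c$, so we may assume $c\in\zz^n$. Compute a matrix
$C\in\zz^{n\times m}$ whose columns are a basis of $\LL=\ker A\cap\zz^n$
\cite[\S5.3]{Sch}. The rest of the argument applies to any lattice given by
a basis. Let $B$ be $C$ with the extra row $-c^{\mathsf T}C$. By
(\ref{opt}), a vector $z\in\nn^n$ is optimal if and only if
$(z,-1)\in E(B)$. With $w=Cy$, formula (\ref{W}) becomes
\[
\gap(\LL,c)=\max\{\,c\cdot Cy\;:\;y\in\rr^m,\ z\in\nn^n,\ Cy\le z,\
(z,-1)\in E(B)\,\}.
\]
For fixed $z$ the maximum is attained at a vertex of $\{y:Cy\le z\}$, so by
Cramer's rule we may require $\Delta(C)\,y\in\zz^m$. Replace the condition
$(z,-1)\in E(B)$ by each of the systems from Theorem \ref{desc} in turn. We
obtain polynomially many integer programs in the $m+n+k(m)$ unknowns
$(\Delta(C)\,y,z,t)$. None is unbounded, by Theorem \ref{lattice}. Solve
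them by (L). The largest optimal value is the gap.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} A. Barvinok and K. Woods, Short rational generating functions
for lattice point problems, \emph{J. Amer. Math. Soc.} {\bf 16} (2003),
957--979.

\bibitem{CCT} W. Cook, C. R. Coullard and Gy. Tur\'an, On the complexity of
cutting-plane proofs, \emph{Discrete Appl. Math.} {\bf 18} (1987), 25--38.

\bibitem{ES} F. Eisenbrand and G. Shmonin, Parametric integer programming in
fixed dimension, \emph{Math. Oper. Res.} {\bf 33} (2008), 839--850.
Numbering as in arXiv:0801.4336.

\bibitem{HL} A. C. Hayes and D. G. Larman, The vertices of the knapsack
polytope, \emph{Discrete Appl. Math.} {\bf 6} (1983), 135--138.

\bibitem{HS} S. Ho\c{s}ten and B. Sturmfels, Computing the integer
programming gap, \emph{Combinatorica} {\bf 27} (2007), 367--382;
arXiv:math/0301266.

\bibitem{HT} S. Ho\c{s}ten and R. R. Thomas, Gomory integer programs,
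\emph{Math. Program.} {\bf 96} (2003), 271--292; arXiv:math/0106031.

\bibitem{Kan} R. Kannan, Lattice translates of a polytope and the Frobenius
problem, \emph{Combinatorica} {\bf 12} (1992), 161--177.

\bibitem{Khi} A. Ya. Khinchin, A quantitative formulation of Kronecker's
theory of approximation, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 12}
(1948), 113--122.

\bibitem{Len} H. W. Lenstra, Jr., Integer programming with a fixed number of
variables, \emph{Math. Oper. Res.} {\bf 8} (1983), 538--548.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming},
Wiley, 1986.

\bibitem{Stu} B. Sturmfels, Algebraic recipes for integer programming,
arXiv:math/0310194.

\end{thebibliography}

\end{document}
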